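# A long-step path-following algorithm with fewer than √n Newton systems per step for monotone linear complementarity problems with small semidefinite blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized feasible interior-point method for monotone linear complementarity problems over block-diagonal positive semidefinite matrices of order $n$. The blocks may have any order up to $G(n)=2^{\sqrt{\log_2 n}/100}$, and blocks of order one give the classical problem. From a point in a wide neighbourhood of the central path with parameter $\mu^0$, the method always returns a strictly feasible pair with gap at most $\epsilon\le n\mu^0$. In exact arithmetic, it solves an expected number
$$O\Big(\frac{\sqrt n}{G(n)}\log\frac{2n\mu^0}{\epsilon}\Big)$$
of Newton systems, each with one right-hand side. This improves the classical square-root bound by a factor that grows faster than every power of $\log n$.

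*Keywords:* interior-point method, monotone linear complementarity problem, semidefinite complementarity, randomized algorithm

*Classification:* 90C51, 90C33, 90C22, 68W20

## 1. INTRODUCTION

The monotone linear complementarity problem (LCP) contains the optimality conditions of linear and convex quadratic programming. Its matrix version (SDLCP) plays the same role for semidefinite programming. Interior-point methods (IPMs) solve both with $O(\sqrt n\log\frac n\epsilon)$ Newton systems, as shown by Kojima, Mizuno and Yoshise [12] and by Kojima, Shindoh and Hara [13].

Many search directions have been proposed since then. Darvay [4] obtained new ones by transforming the centering equation. For the monotone LCP, Grimes and Achache [7] used the transformation $t^{5/2}$. Menniche, Zaoui and Benterki [16] used $t^{5/3}$, with the update parameter $\theta=1/(9\sqrt n)$, and named the SDLCP as a subject for further work. Their main result [16, Theorem 4.9] is again the bound $O(\sqrt n\log\frac n\epsilon)$.

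Smaller bounds are known under additional structure. Lee and Sidford [14] replace $n$ by the rank of a linear program, up to logarithmic factors, and Vladu [20] reaches the exponent $1/3$ for quadratic problems with M-matrices. Ma, Végh and Vladu [15] improve the dependence on the handicap for sufficient LCPs, and keep $\sqrt n$ in the monotone case. Jiang, Kyng and Zöcklein [8] solve linear programs in logarithmically many long steps, each of which uses an entire inverse matrix. We know of no published method that halves the gap of a general monotone LCP, or of an SDLCP with small blocks, with $o(\sqrt n)$ Newton systems having one right-hand side each.

In this paper we give such a method. It extends the main theorem of [16] to semidefinite blocks of order at most $G(n)$, accepts a wider set of starting points, uses $\theta=1/2$, and divides the expected number of Newton systems by $G(n)$. We treat the blocks directly, because polyhedral approximations of the semidefinite cone have superpolynomial size [6].

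Several ingredients come from earlier work. Treating a long step as a nonexpansive fixed-point equation is the approach of [8]. We solve this equation by Bregman proximal steps [5] and averaging [17]. Karmarkar, O'Carroll and Sidford [10] combine proximal steps, movement bounds and a model of the matrix to save matrix-vector products in games. Lazy updating of the Newton matrix goes back to [11], sign sketches with medians to [1], and sketches are used to detect large changes in an IPM in [3]. Reusing random bits after a random perturbation of the output is an idea of Saks and Zhou [19], applied to proximal methods in [9]. Our main additions are a recursive estimator for the powers of a slowly changing operator, and a rule that rescales single blocks so that only low powers are needed.

Section 2 states the problem and the cost model. Section 3 derives the direction and the algorithm, and Section 4 proves the complexity bound. Section 5 compares it with earlier bounds, and Section 6 concludes.

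We write $\mathbb S$ for the space of symmetric block-diagonal matrices of order $n$ with a fixed block structure, and $b$ for the largest block order. The identity matrix is $e$, and $z_j$ is block $j$ of $z$. We use $\langle x,y\rangle=\operatorname{tr}(xy)$, its norm $\|\cdot\|$, and the semidefinite order $\succeq$. Scalar functions act on $\mathbb S$ through the eigenvalues. Coordinates and $\|\cdot\|_\infty$ refer to a fixed orthonormal basis of $\mathbb S$ made of bases of the blocks. For operators on $\mathbb S$, $I$ is the identity, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## 2. PROBLEM FORMULATION

Given a linear operator $M$ on $\mathbb S$ and $q\in\mathbb S$, we seek $x,y\in\mathbb S$ with
$$x\succeq0,\quad y\succeq0,\quad y=Mx+q,\quad \langle x,y\rangle=0. \tag{1}$$
For $b=1$ this is the LCP. A pair is *strictly feasible* if $y=Mx+q$ and $x,y\succ0$. For $\mu>0$, let
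$$\mathcal N(\mu)=\{(x,y)\text{ strictly feasible}:\ \lambda_{\min}(xy)\ge\mu/2,\ \langle x,y\rangle\le 2n\mu\}.$$
We work under three assumptions.

- **Assumption 1:** $M$ is monotone, that is, $\langle z,Mz\rangle\ge0$ for all $z$.
- **Assumption 2:** A number $\mu^0>0$ and a pair $(x^0,y^0)\in\mathcal N(\mu^0)$ are given.
- **Assumption 3:** $b\le G(n)$.

We may suppose that $n$ exceeds an absolute constant $n_0$. Otherwise we append independent blocks of order one, with the equation $y_j=1$ and the starting value $x_j=\mu^0$. This changes the bounds only by constant factors.

### 2.1. The central path and Newton systems

The central path consists of the strictly feasible pairs with $xy=\mu e$. Path-following methods approach it by solving systems
$$\Delta y=M\Delta x,\qquad \Delta x+B\Delta y=w, \tag{2}$$
where $w\in\mathbb S$ and $B$ is a self-adjoint positive definite operator acting on each block separately. We call (2) a *Newton system*. For $b=1$ it has the form of the system solved in each iteration of [16].

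Our algorithm accesses $M$ only through (2), and every right-hand side counts as a separate system. Arithmetic is exact. Scalar roots, rounding and random draws have unit cost, and a spectral decomposition of a block has cost polynomial in $b$.

## 3. NEW SEARCH DIRECTION

We use the parameters
$$g=2^{\lceil\sqrt{\log_2n}/99\rceil},\quad \kappa=g^5,\quad T=\frac{\sqrt n}{g},\quad U=(\kappa-1)T,\quad \ell=\lceil20\log_2n\rceil .$$
Thus $b\le g$ and $\kappa=n^{o(1)}$, while $g$ grows faster than every power of $\log n$. These facts and $n\ge n_0$ are used without further comment.

### 3.1. Transformation of the centering equation

Let $(x,y)\in\mathcal N(\mu)$. The Nesterov–Todd scaling [18], followed by division by $\sqrt{\mu/2}$, maps $x$ and $y$ to the same matrix $v\succ0$, and $v^2$ is similar to $2xy/\mu$. The affine constraint becomes
$$\mathcal A=\{(x,y):y-v=A(x-v)\},\qquad v\succeq e,\quad \|v\|^2\le4n, \tag{3}$$
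with $A$ monotone. To reach $\mathcal N(\mu/2)$, we need a positive definite pair in $\mathcal A$ with $\lambda_{\min}(xy)\ge1/2$ and $\langle x,y\rangle\le2n$.

Some blocks will be rescaled again. For $p\succ0$ in $\mathbb S$, put
$$Pz=pzp,\qquad Q=2(I+PAP)^{-1}-I .$$
Since $Q$ maps $z+PAPz$ to $z-PAPz$, we have $\|Q\|\le1$. Moreover,
$$(Px,P^{-1}y)\in\mathcal A\iff \tfrac{x-y}2=C\big(\tfrac{x+y}2\big),\quad\text{where } C(z)=Q\Big(z-\tfrac{P^{-1}v+Pv}2\Big)+\tfrac{P^{-1}v-Pv}2. \tag{4}$$
These scalings preserve the form (2), so a product with $Q$ costs one Newton system.

Define
$$s(t)=\frac{Ut|t|}{1+|t|},\quad r(t)=\sqrt{1+s(t)^2},\quad \psi_\pm=r\pm s,\quad F(\xi)=s(\xi)-C(r(\xi)).$$
Then $\psi_\pm>0$ and $\psi_+\psi_-=1$. By (4), the centering equation $xy=e$ becomes $F(\xi)=0$. Our direction $\zeta$ at $\xi$ approximately solves $F(\xi+\zeta)+T\zeta=0$. We call $\zeta$ *admissible* if
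$$\|F(\xi+\zeta)+T\zeta\|\le\frac{n^{-3}}{1+\|\zeta\|}. \tag{5}$$

In inner step $t$, we record a weight $\eta_t$ and the matrices
$$a_t=P\psi_+(\xi+\zeta),\quad x_t=a_t-PF(\xi+\zeta),\quad y_t=a_t^{-1}+P^{-1}F(\xi+\zeta). \tag{6}$$
Here $a_t^{-1}=P^{-1}\psi_-(\xi+\zeta)$, so $(x_t,y_t)\in\mathcal A$ by (4). Over the inner steps of the current outer iteration, we keep the sums
$$\Sigma=\sum\eta_t,\quad X=16e+\sum\eta_t\big(x_t-\tfrac9{10}a_t\big),\quad Y=16e+\sum\eta_t\big(y_t-\tfrac9{10}a_t^{-1}\big). \tag{7}$$

---

**Algorithm 1.** Long-step algorithm for problem (1)

Start with $(x,y,\mu)=(x^0,y^0,\mu^0)$. While $\langle x,y\rangle>\epsilon$, perform the following outer iteration.

1. Scale to the form (3). Set $\xi=\bar\xi=0$, $p=e$, and $c_j=0$ for every block $j$.
2. While $\Sigma<64$, perform an inner step:
   - (a) Compute an admissible $\zeta$ by Algorithm 2. Put $\alpha=1/\max\{1,\max_j\|\zeta_j\|\}$, and record (6) with $\eta_t=\alpha/T$.
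   - (b) Replace $\xi$ by $\xi+\alpha\zeta$. For each $j$ with $\|\zeta_j\|\ge1$, add $\alpha\|\zeta_j\|$ to $c_j$.
   - (c) *Reset* each block with $\|\xi_j\|\ge1$ or $c_j\ge1$: set $\xi_j=\bar\xi_j=0$, $c_j=0$ and $p_j=(X_j/16)^{1/2}$.
   - (d) *Average* each block with $\|\xi_j-\bar\xi_j\|\ge\kappa^{-5}$: replace both $\xi_j$ and $\bar\xi_j$ by their mean.
3. Put $(x_+,y_+)=\frac4{5\Sigma}\sum\eta_t(x_t,y_t)+\frac15(v,v)$. Undo the scaling of line 1 to get the new $(x,y)$, and halve $\mu$.

---

An *update* is a reset or an averaging of one block. At the beginning of every inner step,
$$\|\xi_j\|<1,\quad\|\bar\xi_j\|<1,\quad c_j<1,\quad\|\xi_j-\bar\xi_j\|<\kappa^{-5}\qquad\text{for all }j. \tag{8}$$

### 3.2. A fixed-point equation for the direction

Put $\iota(t)=t+s(t)/T$ and $f=\frac1T\,r\circ\iota^{-1}$. The map
$$\Theta(u)=\xi+\tfrac1TC(Tf(u))$$
equals $Qf(u)$ plus a constant. For $u=\iota(\xi+\zeta)$ we have
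$$T(u-\Theta(u))=F(\xi+\zeta)+T\zeta. \tag{9}$$
So we look for a fixed point of $\Theta$. We linearize $f$ at $\iota(\bar\xi)$, and write
$$D=\nabla f(\iota(\bar\xi)),\qquad h(u)=f(u)-Du,\qquad W=DQ,$$
where $\nabla f$ is the derivative of $f$ as a map on $\mathbb S$. The operator $W$ changes only at updates.

### 3.3. Estimating the powers of $W$

Let $K=\log_2\kappa^2$ and $N_k=\kappa^{36(K-k+1)}$ for $0\le k\le K$. For each $k\ge1$ we keep an earlier value $W_k$ of $W$. At the beginning of an outer iteration, $W_k=W$. Before each inner step, we *renew* $W_k=W$ if more than $N_{k-1}/\kappa^{10}$ updates have occurred since $W_k$ was last set.

A *tree* is a complete binary tree with its root at level $K$ and its leaves at level $0$. Each node at level $k$ has its own $\dim\mathbb S\times N_k$ matrix $S$ of independent uniform signs, and we put $\Pi=SS^T/N_k$. The signs are drawn once per outer iteration.

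A node at level $k$ defines operators $Z_l$ for $0\le l\le2^{k+1}-2$. At a leaf, $Z_0=\Pi$. At any other node, let $Z'_i$ and $Z''_i$ be the operators of its two children, and let $E=W-W_k$. We set
$$Z_l=\sum_{i=0}^{\lfloor l/2\rfloor}\sum_{i'=0}^{\lceil l/2\rceil}L_i\,W_k^{\,l-i-i'}\,\Pi\,L'_{i'}, \tag{10}$$
where $L_0=L'_0=I$, and $L_i=Z'_{i-1}E$, $L'_i=EZ''_{i-1}$ for $i\ge1$. We shall see that $Z_l$ estimates $W^l$, and that $QZ_l$ can be applied from stored tables without a Newton system.

### 3.4. Computing the direction

A *round* improves a point $u$ by simulating $\kappa^2$ iterations of $\Theta$. It first computes $d_1=\Theta(u)-u$ and $\rho=\|d_1\|$, and sets $u_0=u$. For $i=1,\dots,\kappa^2$, it chooses $z_i$ as described below and puts
$$u_i=u_{i-1}+z_i,\qquad w_i=h(u_i)-h(u_{i-1}).$$
The matrix $z_i$ approximates $d_i$, where $d_{i+1}=Q(Dd_i+w_i)$. Explicitly,
$$d_i=QW^{i-2}Dd_1+\sum_{i'<i}QW^{i-1-i'}w_{i'}\qquad(i\ge2). \tag{11}$$

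We take $z_1=d_1$. For $i\ge2$, we evaluate (11) with each $W^l$ replaced by the root operator $Z_l$, once for each tree in a group of $2\ell+1$ trees. The coordinatewise median of the results is the *estimate* of $d_i$. We obtain $z_i$ by replacing each coordinate $\tau$ of the estimate by $\operatorname{sign}(\tau)\max\{|\tau|-\kappa^{-10}\rho,0\}$. The round returns
$$u_+=u+(I-QD)^{-1}\Big(d_1+Q\sum_iw_i\Big). \tag{12}$$

---

**Algorithm 2.** Computation of an admissible direction

1. Set $u=\iota(\xi)$. If $\|\Theta(u)-u\|>\kappa^3$, go to line 4.
2. Apply $\ell$ successive rounds to $u$.
3. Draw a new shift $\omega$ uniformly from $[0,n^{-10})$, and round each coordinate of $u$ down to $\omega+n^{-10}\mathbb Z$. If $\zeta=\iota^{-1}(u)-\xi$ is admissible, return it.
4. Starting from $u=\iota(\xi)$, repeat $u\leftarrow\Theta(u)$ until $\zeta=\iota^{-1}(u)-\xi$ is admissible, and return it.

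---

Each pair (round number, index $i$) has its own independent group of trees. The same groups serve all inner steps of an outer iteration. In total there are at most $\ell\kappa^2(2\ell+1)\le\kappa^3$ trees.

## 4. ANALYSIS OF THE ALGORITHM

We first show that Algorithm 1 is correct, and makes few steps and updates, for any admissible directions. We then bound the cost of computing these directions. Lemmas 4.2–4.8 concern one outer iteration.

The first lemma collects the properties of our matrix functions.

**Lemma 4.1.** Let $z,z'$ be symmetric matrices of the same order, at most $b$, and let $\delta=\|z-z'\|$. Then
$$\langle s(z)-s(z'),z-z'\rangle\ge\frac U{8b}\,\delta^2\min\{1,\delta\}. \tag{13}$$
The matrix maps $s,r,\iota,\iota^{-1}$ are Lipschitz with constants $U,U,\kappa,1$. The operator $\nabla f(z)$ is self-adjoint, and
$$\|\nabla f(z)\|\le1-1/\kappa,\qquad\|\nabla f(z)-\nabla f(z')\|\le8\kappa\delta. \tag{14}$$

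*Proof.* The derivative $s'(t)=U(1-(1+|t|)^{-2})$ is even and increases with $|t|$. Hence, over an interval of length $d$, the function $s$ increases by at least $2s(d/2)=Ud^2/(2+d)$.

Let $d_{il}$ be the distance between eigenvalue $i$ of $z$ and eigenvalue $l$ of $z'$. Let $\pi_{il}$ be the squared inner product of the corresponding vectors in orthonormal eigenbases. Then $\sum\pi_{il}\le b$ and $\sum\pi_{il}d_{il}^2=\delta^2$, and the left side of (13) is at least $U\sum\pi_{il}d_{il}^3/(2+d_{il})$. The terms with $d_{il}\ge\delta/\sqrt{2b}$ contribute at least $\delta^2/2$ to $\sum\pi_{il}d_{il}^2$. For these terms, $d_{il}/(2+d_{il})\ge\min\{1,\delta\}/(4b)$. This proves (13).

For the scalar functions, $|r'|\le s'\le U$, $|s''|\le2U$ and $(s')^2\le4U|s|$. Thus $|r''|\le|s''|+(s')^2/r^3\le6U$ almost everywhere, and $1\le\iota'\le\kappa$. Since $f'\circ\iota=r'/(T+s')$, we get $|f'|\le1-1/\kappa$, and $f'$ is $8\kappa$-Lipschitz.

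By the Daleckii–Krein formulas [2, Chapter V], the derivative of a $C^1$ matrix function is self-adjoint, and its eigenvalues are first divided differences of the scalar function. This gives all remaining claims except the last one. For smooth $f$, the second derivative in directions $H,H'$ has, in an eigenbasis, the entries
$$\sum_l f^{[2]}(\lambda_i,\lambda_l,\lambda_{i'})(H_{il}H'_{li'}+H'_{il}H_{li'}).$$
The second divided differences $f^{[2]}$ are at most $4\kappa$ in absolute value, so this matrix has norm at most $8\kappa\|H\|\|H'\|$. Applying this to mollifications of $f$ and passing to the limit completes the proof of (14). □

In particular, $\Theta$ is a contraction with factor $1-1/\kappa$, and $\|W\|\le1$. The next lemma shows that resets are well defined. It will also give strict feasibility.

**Lemma 4.2.** At all times, $X\succ0$ and $Y\succeq256X^{-1}$.

*Proof.* Fix a block and omit its index. At the start,
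$$X=P(16e),\qquad Y\succeq P^{-1}(16e). \tag{15}$$
If the lemma holds at a reset, then (15) holds again just after it. So it suffices to start from (15) and consider the steps up to the next reset. During these steps $P$ is constant on the block, and the sums below run over them.

Write
$$[a,a']_\gamma=\begin{pmatrix}\gamma e+a&\gamma e\\ \gamma e&\gamma e+a'\end{pmatrix}.$$
This matrix is linear in $(a,a',\gamma)$ and nondecreasing in each argument. Let $\tilde\xi_t$ be the point $\xi+\zeta$ of step $t$, and put $\gamma_t=4\max\{1,\|\zeta_t\|\}$. By (8), $\gamma_t\ge2\max\{1,\|\tilde\xi_t\|\}$. We claim that
$$\Big[\tilde\xi_t+\frac{\psi_+(\tilde\xi_t)}{20T},\ -\tilde\xi_t+\frac{\psi_-(\tilde\xi_t)}{20T}\Big]_{\gamma_t}\succeq0. \tag{16}$$
It is enough to check each eigenvalue $\lambda$ of $\tilde\xi_t$, and by symmetry we may take $\lambda\ge0$. Then
$$\frac{\psi_+(\lambda)}{20T}\ge\frac{s(\lambda)}{10T}\ge\min\{\lambda,\lambda^2\},\qquad\gamma_t-\lambda\ge\max\{1,\lambda\}.$$
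The corresponding $2\times2$ matrix has a positive diagonal and determinant at least $\min\{\lambda,\lambda^2\}(\gamma_t-\lambda)-\lambda^2\ge0$. This proves (16).

A step replaces $\xi$ by $(1-\alpha_t)\xi+\alpha_t\tilde\xi_t$, and averaging preserves $\xi+\bar\xi$. Both $\xi$ and $\bar\xi$ are therefore convex combinations of $0$ and the $\tilde\xi_t$, and
$$\sum\alpha_t\zeta_t=\xi+\bar\xi=\sum\beta_t\tilde\xi_t,\qquad0\le\beta_t\le\alpha_t,\quad\sum\beta_t\le2.$$
The counter $c$ of the block stays below $2$, so $\sum\beta_t\gamma_t\le4(2+c)\le16$.

Put $\varepsilon_t=F(\tilde\xi_t)+T\zeta_t$. Since $\psi_\pm(\lambda)\ge1/(1+2U|\lambda|)$, conditions (5) and (8) give $\|\varepsilon_t\|e\preceq\psi_\pm(\tilde\xi_t)/20$. Hence
$$a:=\sum\eta_t\Big(\frac{\psi_+(\tilde\xi_t)}{10}-F(\tilde\xi_t)\Big)\succeq\sum\alpha_t\Big(\zeta_t+\frac{\psi_+(\tilde\xi_t)}{20T}\Big)\succeq\sum\beta_t\Big(\tilde\xi_t+\frac{\psi_+(\tilde\xi_t)}{20T}\Big).$$
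In the same way,
$$a':=\sum\eta_t\Big(\frac{\psi_-(\tilde\xi_t)}{10}+F(\tilde\xi_t)\Big)\succeq\sum\beta_t\Big(-\tilde\xi_t+\frac{\psi_-(\tilde\xi_t)}{20T}\Big).$$
Summing (16) with the weights $\beta_t$ yields $[a,a']_{16}\succeq0$. By (7) and (15), $X=P(16e+a)$ and $Y\succeq P^{-1}(16e+a')$. A congruence with $\operatorname{diag}(p,p^{-1})$ now gives
$$\begin{pmatrix}X&16e\\16e&Y\end{pmatrix}\succeq0,$$
which implies both claims. □

We now bound the gap, the number of steps and the number of updates with one potential function.

**Lemma 4.3.** The following statements hold.

- (a) $\sum\eta_t\langle x_t,y_t\rangle\le(n+1)\Sigma$.
- (b) There are $O(\sqrt n/g^3)$ resets, at most $\kappa^{15}\sqrt n$ updates, and $O(T)$ inner steps.
- (c) The sum of $\|\zeta_t\|$ over the steps with $\|\zeta_t\|\ge1$ is $O(g\sqrt n)$.

*Proof.* Let $\varphi(t)=\int_0^ts$ and $\Phi(z)=\operatorname{tr}\varphi(z)$. The function $\Phi$ is convex and nonnegative, with gradient $s$. The potential $\Phi(\xi)+\Phi(\bar\xi)$ starts at $0$, and updates do not increase it.

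Consider a step, and put $\tilde\xi=\xi+\zeta$. By (6) and $r^2-s^2=1$,
$$\langle x_t,y_t\rangle=n+2\langle s(\tilde\xi),F(\tilde\xi)\rangle-\|F(\tilde\xi)\|^2\le n+1-2T\langle s(\tilde\xi),\zeta\rangle-T^2\|\zeta\|^2.$$
The inequality uses (5) and $\|s(\tilde\xi)\|\le U(\sqrt n+\|\zeta\|)$. Also,
$$\Phi(\xi+\alpha\zeta)-\Phi(\xi)=\alpha\langle s(\tilde\xi),\zeta\rangle-\sum_j\Gamma_{t,j},\qquad\Gamma_{t,j}=\int_0^\alpha\langle s(\tilde\xi_j)-s(\xi_j+\tau\zeta_j),\zeta_j\rangle\,d\tau\ge0.$$
Let $\Omega$ be the total decrease of the potential at updates. Summing over any initial sequence of steps, and using that the potential is nonnegative, we obtain
$$\Omega+\sum_{t,j}\Gamma_{t,j}+\frac T2\sum_t\alpha_t\|\zeta_t\|^2\le\frac12\sum_t\eta_t\big(n+1-\langle x_t,y_t\rangle\big). \tag{17}$$
The left side is nonnegative, which proves (a).

Monotonicity gives $\langle x_t-v,y_t-v\rangle\ge0$, so $\langle x_t,y_t\rangle\ge\langle v,x_t+y_t\rangle-4n$. By Lemma 4.2, $\sum\eta_t(x_t+y_t)\succeq-32e$. Since $\operatorname{tr}v\le2n$ and $\Sigma\le65$, the right side of (17) is $O(n)$. If $\|\zeta_t\|\ge1$, then $\alpha_t\|\zeta_t\|\ge1$, and (c) follows.

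For (b), integration of (13) gives, on one block,
$$\Phi(z')-\Phi(z)-\langle s(z),z'-z\rangle\ge\frac U{24b}\min\{1,\|z'-z\|\}^3.$$
Taking $z=0$, we see that a reset with $\|\xi_j\|\ge1$ contributes at least $U/(24b)$ to $\Omega$. Taking for $z$ the midpoint, we see that an averaging contributes at least $U\kappa^{-15}/(96b)$.

If $\|\zeta_j\|\ge1$, then (13), used for $\tau\le\alpha/2$, gives $\Gamma_{t,j}\ge U\alpha\|\zeta_j\|/(64b)$. Thus, before a reset with $c_j\ge1$, the terms $\Gamma_{t,j}$ since the previous reset of that block add up to at least $U/(64b)$.

As $U/b\ge g^3\sqrt n/2$, inequality (17) gives the bounds on resets and updates. Finally, at most $65T$ steps have $\alpha=1$, and every step with $\alpha<1$ causes a reset. □

The next lemma describes the effect of a whole outer iteration.

**Lemma 4.4.** The new iterate belongs to $\mathcal N(\mu/2)$.

*Proof.* The pair $(x_+,y_+)$ is a convex combination of points of $\mathcal A$. Since $A$ is monotone, $\langle x,y\rangle$ is convex on $\mathcal A$. Lemma 4.3(a) therefore gives
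$$\langle x_+,y_+\rangle\le\tfrac45(n+1)+\tfrac15\cdot4n\le2n.$$
Let $\bar a$ and $\bar a'$ be the averages of $a_t$ and $a_t^{-1}$ with the weights $\eta_t/\Sigma$. By convexity of the matrix inverse, $\bar a'\succeq\bar a^{-1}$. From $X,Y\succ0$, $\Sigma\ge64$ and $v\succeq e$, we get
$$x_+\succeq\tfrac{18}{25}\bar a\succ0,\qquad y_+\succeq\tfrac{18}{25}\bar a'\succ0.$$
Hence $\lambda_{\min}(x_+y_+)\ge(18/25)^2>1/2$. □

We turn to the estimator. For a random operator $Z$, define the seminorm
$$\nu(Z)=\sup_{\|z\|=\|w\|=1}\big(\operatorname{Var}\langle z,Zw\rangle\big)^{1/2}.$$

**Lemma 4.5.** Suppose that the sequence of updates is fixed independently of the signs. Then, at every inner step, the operators of a node at level $k$ satisfy
$$\mathbb EZ_l=W^l,\qquad\nu(Z_l)\le\nu_k:=27\kappa^4/\sqrt{N_k}.$$

*Proof.* Put $\sigma=\sqrt{2/N_k}$. We have $\mathbb E\Pi=I$, and for unit $z,w$, written in coordinates,
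$$\operatorname{Var}\langle z,\Pi w\rangle=\frac1{N_k}\sum_{i<i'}(z_iw_{i'}+z_{i'}w_i)^2\le\sigma^2.$$
This settles $k=0$. Let $k\ge1$, and assume the lemma at level $k-1$. The operator $\Pi$ and the two subtrees are independent. The formula for the mean thus follows from (10) and the telescoping identities
$$W^m=W_k^m+\sum_{i=1}^mW^{i-1}EW_k^{m-i}=W_k^m+\sum_{i=1}^mW_k^{m-i}EW^{i-1}.$$

An update changes $D$ by an operator of rank at most $b^2$. It changes $PAP$, and hence $Q$, by an operator of rank at most $2b^2$. By the renewal rule, $\operatorname{rank}E\le3b^2N_{k-1}/\kappa^{10}$. Together with $\|E\|\le2$ and $N_{k-1}=\kappa^{36}N_k$, this gives
$$\nu_{k-1}\|E\|_F\le1,\qquad\nu_{k-1}\le\sigma. \tag{18}$$

For independent random operators $V,V'$, we claim that
$$\nu(VEV')\le2\nu(V)\|\mathbb EV'\|+2\|\mathbb EV\|\nu(V')+\nu(V)\nu(V')\|E\|_F. \tag{19}$$
Split $V$ and $V'$ into their means and their centered parts $V_0,V'_0$. The two products with one centered factor give the first two terms. For the product with two centered factors, condition on $V'$ and then sum over the rows of $E$. For unit $z,w$ this gives
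$$\mathbb E\langle z,V_0EV'_0w\rangle^2\le\nu(V)^2\,\mathbb E\|EV'_0w\|^2\le\nu(V)^2\nu(V')^2\|E\|_F^2,$$
which proves (19).

Consider one term of (10). Its middle factor $W_k^{l-i-i'}\Pi$ has $\nu\le\sigma$ and a mean of norm at most $1$. By (18) and (19), after multiplication by $L'_{i'}$ it has $\nu\le5\sigma$ and a mean of norm at most $2$. After multiplication by $L_i$ it has $\nu\le4\sigma+10\sigma+5\sigma=19\sigma$. There are at most $4^k\le\kappa^4$ terms, and $19\sqrt2<27$. □

The following lemma shows that the trees need few Newton systems.

**Lemma 4.6.** All the estimates of an outer iteration can be computed with $O(T)$ Newton systems and $O(n^{2.02})$ other operations.

*Proof.* Let $R=(I+A)^{-1}$. Call $z\in\mathbb S$ *prepared* if we hold both $z$ and $Rz$. Preparing $z$ costs one Newton system, and linear combinations of prepared elements are prepared.

At the first reset of a block, we prepare its basis. By Lemma 4.3(b), this takes $O(b^2\sqrt n/g^3)=O(T)$ systems in total. The operator $P$ is the identity on the blocks that have never been reset, and
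$$(I+PAP)^{-1}z=P^{-1}\big(I+R(P^{-2}-I)\big)^{-1}\big(Rz+R(P^{-1}-I)z\big).$$
The operator inverted on the right is known, and differs from $I$ in at most $\sqrt n$ columns. So, for prepared $z$, we obtain $Qz$, $Wz$ and $W_kz$ with no Newton system and $n^{3/2+o(1)}$ operations.

For each node at level $k$, we store the prepared columns of $W_k^lS$ for $0\le l\le2^{k+1}-2$. At a leaf these are the columns of $S$. Over all trees, building the tables of level $k$ costs at most
$$\kappa^3\cdot2^{K-k}\cdot2^{k+1}N_k=2\kappa^5N_k$$
systems. For $k\ge1$, the tables are rebuilt at each renewal of $W_k$. By Lemma 4.3(b), this happens at most $\kappa^{25}\sqrt n/N_{k-1}$ times. Furthermore, $\log_2N_0=(1800/99^2+o(1))\log_2n$, so $N_0\le n^{1/5}$. The total number of systems for the tables is
$$O\big(\kappa^5N_0+K\kappa^{-6}\sqrt n\big)=O(T).$$

We show by induction on the level that, for any $w$, the tables yield $Z_lw$ in prepared form. The element $W_k^l\Pi w=(W_k^lS)(S^Tw)/N_k$ is a combination of stored columns, so it is prepared. Evaluate each term of (10) from right to left. Then $E$ is applied only to prepared elements, and the last factor applied produces a prepared element. This completes the induction, and $QZ_lw$ needs no Newton system either.

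An evaluation at level $k$ makes at most $2\cdot4^k$ recursive calls. An evaluation at the root therefore takes $2^{K^2+O(K)}n^{3/2+o(1)}=O(n^{1.511})$ operations. There are $n^{1/2+o(1)}$ such evaluations, and building the tables takes $n^{2+o(1)}$ operations. □

Call an estimate of $d_i$ *accurate* if its error is at most $\kappa^{-10}\rho$ in every coordinate. The next lemma shows that this coordinatewise accuracy is enough.

**Lemma 4.7.** Apart from its estimates, a round costs two Newton systems. Suppose that Algorithm 2 has reached line 2 and that a round starts with $\rho\le\kappa^3$. As long as its estimates are accurate, $\|w_i\|\le2\rho$. If all of them are accurate, then $\|\Theta(u_+)-u_+\|\le\rho/2$.

*Proof.* One system gives $d_1$. By (12), $u_+=u+d_1+z$, where $z=Q(Dz+w)$ and $w=Dd_1+\sum w_i$. Put
$$\Delta x=w+(I+D)z,\quad\Delta y=w-(I-D)z,\quad B=(I+D)(I-D)^{-1}.$$
The equation for $z$ is equivalent to $\Delta y=PAP\Delta x$ and $\Delta x+B\Delta y=(I+B)w$. By (14), this is a scaled Newton system.

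The points $\iota(\xi)$ and $u$ have residuals at most $\kappa^3$, so both lie within $\kappa^4$ of the fixed point of $\Theta$. Let $\mathcal B$ be the ball of radius $2\kappa^5$ around $\iota(\xi)$. It contains every point within $\kappa^2\rho$ of $u$.

Let $J$ be the mean of $\nabla f$ over a segment in $\mathcal B$. By (8), each block of $\iota(\xi)-\iota(\bar\xi)$ has norm at most $\kappa^{-4}$. Applying (14) block by block, we get, for every $z\in\mathbb S$,
$$\|(J-D)z\|\le8\kappa^{-3}\|z\|+16\kappa^6b\,\|z\|_\infty\le8\kappa^{-3}\|z\|+\kappa^7\|z\|_\infty. \tag{20}$$

If the estimate of $d_i$ is accurate, each coordinate of $z_i$ lies between $0$ and the corresponding coordinate of $d_i$. Hence
$$\|z_i\|\le\|d_i\|,\qquad\|z_i-d_i\|\le\|d_i\|,\qquad\|z_i-d_i\|_\infty\le2\kappa^{-10}\rho.$$
When $\|d_i\|\le\rho$, inequality (20) then gives
$$\|(J-D)(z_i-d_i)\|\le10\kappa^{-3}\rho. \tag{21}$$

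Assume inductively that $\|d_1\|,\dots,\|d_i\|\le\rho$. Then $u_{i-1},u_i\in\mathcal B$. With $J$ taken over the segment between them, $w_i=(J-D)z_i$, so $\|w_i\|\le2\rho$. Moreover, $d_{i+1}=Q\big(Jd_i+(J-D)(z_i-d_i)\big)$, and therefore
$$\|d_{i+1}\|\le(1-1/\kappa)\|d_i\|+10\kappa^{-3}\rho\le\rho.$$
This completes the induction. With $m=\kappa^2$, the same recursion gives $\|d_{m+1}\|\le11\kappa^{-2}\rho$.

Put $u'=u+\sum_{i\le m}d_i\in\mathcal B$. Summing the equations $d_{i+1}-QDd_i=Qw_i$ and using (12), we find
$$u_+-u'=(I-QD)^{-1}d_{m+1},\qquad\text{so}\quad\|u_+-u'\|\le11\rho/\kappa.$$
Since $\sum w_i=h(u_m)-h(u)$, equation (12) also gives
$$\Theta(u_+)-u_+=Q\big(h(u_+)-h(u_m)\big).$$
The map $h$ is $2$-Lipschitz, so $\|h(u_+)-h(u')\|\le22\rho/\kappa$. By (21), applied on the segment from $u_m$ to $u'$, we have $\|h(u')-h(u_m)\|\le10\rho/\kappa$. The new residual is thus at most $32\rho/\kappa\le\rho/2$. □

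In the algorithm, the updates may depend on the signs, so Lemma 4.5 does not apply directly. The random rounding removes this dependence with high probability.

**Lemma 4.8.** An outer iteration uses $O(T\log n)$ Newton systems with probability at least $1-1/n$. It always uses $O(\kappa T\log n)$ systems.

*Proof.* We first bound the cost of line 4 of Algorithm 2. The residual tested in line 1 is $\rho_0=\|F(\xi)\|/T$. The iterates of line 4 satisfy $\|\zeta\|\le\kappa\rho_0$, and their residuals decrease by the factor $1-1/\kappa$. By (9), line 4 ends after $O(\kappa\log(n(2+\rho_0)))$ systems.

Since $F$ is $2U$-Lipschitz, every admissible direction satisfies $\rho_0\le2\kappa\|\zeta\|+1$. By Lemma 4.3(c), we always have $\rho_0\le n$, and only $O(g\sqrt n/\kappa^2)$ steps have $\rho_0>\kappa^3$. These steps cost $O(g\sqrt n\log n/\kappa)=O(T)$ systems together.

Lines 1–3 cost $O(\log n)$ systems per step, apart from the estimates. Lemmas 4.3(b) and 4.6 now give the worst-case bound. It remains to show that, with probability at least $1-1/n$, no step with $\rho_0\le\kappa^3$ reaches line 4.

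Define the *ideal run* by replacing line 2 with $u\leftarrow u^*$, the exact fixed point of $\Theta$. The ideal run depends on the shifts but not on the signs. Its rounded point is within $n^{-9}$ of $u^*$, and $\|\zeta\|\le\kappa^4+1$. By (9), the test in line 3 always succeeds in this run.

Fix the shifts. At each state of the ideal run with $\rho_0\le\kappa^3$, execute the actual line 2. The matrices $d_1$ and $w_{i'}$ that enter an estimate depend only on the groups used earlier in the same step. They are therefore independent of the group that forms this estimate.

Suppose that the earlier estimates of the step were accurate. By Lemmas 4.5 and 4.7, each tree then gives an unbiased value for each coordinate of $d_i$, with standard deviation at most
$$2\kappa^2\rho\,\nu_K=54\kappa^{-12}\rho.$$
By Chebyshev's inequality, its error exceeds $\kappa^{-10}\rho$ with probability at most $1/100$. The median fails with probability at most $2^{2\ell+1}100^{-\ell-1}\le n^{-20}$. There are at most $n^2$ coordinates, $n$ estimates per step and $n$ steps. So, with probability at least $1-n^{-16}$, all estimates are accurate. In that case Lemma 4.7 shows that line 2 always ends with
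$$\|u-u^*\|\le\kappa^42^{-\ell}\le n^{-15}.$$

Now let the shifts be random again. The shift of a step is independent of the points $u$ and $u^*$ of that step. If $\|u-u^*\|\le n^{-15}$, the two points are rounded differently with probability at most $n^2\cdot n^{-15}/n^{-10}=n^{-3}$. Hence, with probability at least $1-1/n$, they are rounded identically at every state of the ideal run. By induction on the steps, the actual run then coincides with the ideal run. □

We can now state the main result.

**Theorem 4.9.** Let Assumptions 1–3 hold, and let $0<\epsilon\le n\mu^0$. For every outcome of its random choices, Algorithm 1 returns a strictly feasible pair with $\langle x,y\rangle\le\epsilon$ after $O(\log(2n\mu^0/\epsilon))$ outer iterations. The expected number of Newton systems is
$$O\Big(\sqrt n\;2^{-\sqrt{\log_2n}/100}\,\log\frac{2n\mu^0}\epsilon\Big).$$
In the model of Section 2.1, each outer iteration needs $O(n^{2.02})$ other operations.

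*Proof.* By Lemma 4.4, the pair obtained after $k$ outer iterations lies in $\mathcal N(2^{-k}\mu^0)$. Its gap is at most $2^{1-k}n\mu^0$, which gives the first claim.

By Lemma 4.8, whatever its starting pair, an outer iteration uses an expected number
$$O\big(T\log n\,(1+\kappa/n)\big)=O(\sqrt n\log n/g)$$
of systems. The second claim follows because $g\ge G(n)\log n$ for $n\ge n_0$.

The work for the estimates is bounded in Lemma 4.6. The rest consists of $n^{1/2+o(1)}$ blockwise operations on elements of $\mathbb S$, each of cost $n^{1+o(1)}$. □

## 5. COMPARISON WITH EARLIER BOUNDS

Table 1 lists the number of Newton systems needed to halve $\mu$.

**Tab. 1.** Newton systems per halving of the barrier parameter

| Method | Problem | Newton systems |
|---|---|---|
| [7], [12], [16] | monotone LCP | $O(\sqrt n)$ |
| [13] | monotone SDLCP | $O(\sqrt n)$ |
| Algorithm 1 | monotone LCP, and SDLCP with $b\le G(n)$ | $O(\sqrt n/G(n))$, expected |

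**Remark 5.1.** Theorem 4.9 covers every instance and starting point of [16, Theorem 4.9]. There $b=1$ and $\mu^0=1/2$, and the vector $v=\sqrt{x^0y^0/\mu^0}$ satisfies $\|v^{-7/3}-v\|\le1/4$. Since $|t^{-7/3}-t|\ge|1-t|$ for $t>0$, each $v_i^2$ lies in $[9/16,25/16]$. Hence $(x^0,y^0)\in\mathcal N(\mu^0)$, and our bound reads $O\big(\frac{\sqrt n}{G(n)}\log\frac n\epsilon\big)$.

**Remark 5.2.** The work outside the Newton systems is $O(n^{2.02})$ per halving, which is less than the cost of $\sqrt n$ products with a dense $M$. However, the saving $G(n)$ is smaller than every positive power of $n$, and it appears only for extremely large $n$. The result is a worst-case complexity bound. We report no numerical experiments and claim no practical advantage.

## 6. CONCLUSION

We have shown that the square-root bound on the number of Newton systems is not optimal for randomized methods, even up to logarithmic factors, for monotone complementarity problems with semidefinite blocks of order at most $G(n)$. Started in a wide neighbourhood of the central path, the method keeps its outer iterates strictly feasible and halves the barrier parameter in every outer iteration.

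Our analysis does not give a saving of a fixed power of $n$, because the estimator has order $\log g$ levels and its sketch size grows by a power of $g$ at each level. The same growth limits the block order. Larger savings for semidefinite blocks, and the treatment of larger blocks, are left for future work.
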